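# One Optimal Algorithm for the Noisy Optimization of All Tame Fitness Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, up to constant factors, how many Bernoulli evaluations are needed to locate the optimum of a fitness given by a formula. The fitness is any Hölder continuous function definable in a fixed o-minimal structure, for instance one written with arithmetic operations, exp, log, min, max and real coefficients. It need not be spherical, convex, unimodal or differentiable, and the optimizer knows neither the formula nor its coefficients. Let $\rho_f(\epsilon)$ be the smallest change of the fitness $f$, in uniform Hellinger distance, caused by a change of coefficients that moves the optimum by more than $\epsilon$. We prove that: (i) a single algorithm, based on races, reaches precision $\epsilon$ with confidence $1-\delta$ in $O(\log(1/\delta)/\rho_f(\epsilon)^2)$ evaluations on every such fitness; (ii) when the optimum is unique, no algorithm does better, even one designed for the formula, except on a null set of coefficients; (iii) this runtime is always $O(\log(1/\delta)/\epsilon^2)$, however flat the optimum. At fixed confidence, similar bounds hold for multiple optima and for simple regret. The constants in the upper bounds depend on $f$.

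**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Theory

**Keywords:** Noisy optimization, races, surrogate models, o-minimal structures

## 1. INTRODUCTION

Suppose that a system has a few real parameters, and that each trial ends in a success or a failure. We want the parameters that minimize the failure probability, called the fitness. When a trial is a physical experiment or a long simulation, the relevant runtime is the number of trials, and computation between trials can be treated as free.

Two kinds of methods compete on this problem. Races compare a few points by repeated evaluation. They profit from sharp optima and from vanishing noise, but slow down when the optimum is flat. Surrogate models can use distant evaluations to locate a flat optimum, but they require a correct model. We ask whether one algorithm can be as fast as the best specialized method on all models at once.

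### State of the art

Coulom, Rolet, Sokolovska and Teytaud [5], building on [19], study the fitnesses $c+\lambda\|x-t\|^p$. After $n$ evaluations, their race-based algorithm R-EDA has error $\tilde O(n^{-1/(2p)})$ if $c>0$ and $\tilde O(n^{-1/p})$ if $c=0$. Their lower bound is $\Omega(1/n)$. In their experiments, a quadratic surrogate beats these guarantees in one case and loses in another. They leave three problems open: finding tight bounds, removing spherical symmetry, and improving all cases together without problem-specific tuning.

Decock and Teytaud [7] obtain nearly tight bounds for small noise under a locality assumption. Shamir [20] shows that the optimal regret on strongly convex quadratics is of order $1/n$. Fast rates for smooth functions with a nondegenerate optimum are found in [11, 17, 1], and Hessian-dependent rates in [12]. Local minimax rates for Hölder classes are given in [24]. In the worst case over convex functions with growth exponent $p$, the exponent $1/(2p)$ cannot be improved [18].

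In statistics, the Hellinger modulus of continuity is a standard lower bound [8]. It is used for the design of experiments in known nonregular models in [16], and is attained adaptively in a passive location problem in [23]. We know of no earlier result attaining it for general fitness families, or without knowledge of the family.

We address the three problems of [5] for the class of *tame* fitnesses, defined in Section 2:

- One algorithm learns every tame fitness, uniformly over the domain, at the Hellinger rate $n^{-1/2}$. This is the rate for learning a single value. Its estimate also lies in any given tame family containing the fitness, once $n$ is large (Theorem 7).
- The resulting optimizer has optimal runtime, with no logarithmic loss, in all tame families simultaneously (Theorems 4 and 8).
- The optimum of every tame fitness is located at rate $O(n^{-1/2})$, and the power-law cases of [5] receive matching bounds (Section 5).

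Several ingredients are classical. Localization by tests between the points of small nets is due to Le Cam [15] and Birgé [2]. Our races use the selection rule of Yatracos [25] and, following Chernoff [4], sample where hypotheses differ most. The treatment of countably many models outside a null set follows Cover [6]. The lower bound is in the spirit of Le Cam's theorem on superefficiency [14], and rates with instance-dependent constants are those of universal learning [3]. The main new ingredients are two structural facts about tame families, Lemmas 1 and 6. Definable metric spaces in general are studied in [22].

## 2. FRAMEWORK

The domain is $X=[0,1]^D$, and a fitness is a continuous map $f:X\to[0,1]$. An evaluation at $x$ returns a fresh Bernoulli variable of mean $f(x)$. Any observation in $[0,1]$ can be converted into a Bernoulli variable of the same mean, so the upper bounds also apply to such observations.

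An algorithm receives a budget $n$, chooses its evaluation points adaptively and possibly at random, and outputs $x_n\in X$. We write $x^*(f)$ for the lexicographically first minimizer of $f$. The loss $\ell(x,f)$ is either the *distance* from $x$ to the set of minimizers, or the *regret* $f(x)-\min f$. Put
$$A(f,\epsilon)=\{x\in X:\ell(x,f)\le\epsilon\}.$$
The *runtime* $N(f,\epsilon,\delta)$ is the least $n_0$ such that $P_f(x_n\in A(f,\epsilon))\ge1-\delta$ for every budget $n\ge n_0$.

The lower bound in [19, 5] compares fitnesses in the uniform norm. We use its Hellinger version:
$$h(p,q)^2=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2,\qquad d(f,g)=\max_{x\in X}h(f(x),g(x)).$$
Both are metrics, and
$$|p-q|\le h(p,q)\le\sqrt{2|p-q|}.\tag{1}$$
The Kullback–Leibler divergence dominates $h^2$. By Chernoff's bound, the mean $\hat p$ of $T$ evaluations at $x$ therefore satisfies
$$P\big(h(\hat p,f(x))\ge s\big)\le2e^{-Ts^2}.\tag{2}$$

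Let $a$ be the Hellinger affinity between the laws of a run of budget $n$ under $f$ and under $g$. Fixing the random seed and summing over the answers from last to first gives $a\ge(1-d(f,g)^2/2)^n$. The total variation distance is at most $\sqrt{1-a^2}$. Hence, for every event $E$,
$$|P_f(E)-P_g(E)|\le\sqrt n\,d(f,g),\qquad P_f(E)+P_g(E^c)\ge\tfrac12\big(1-d(f,g)^2/2\big)^{2n}.\tag{3}$$

### Tame fitnesses

Fix an o-minimal expansion of the ordered real field by countably many functions and constants. A set, map or property is *definable* if a first-order formula in these symbols describes it, **using no other real constants**. O-minimality means that every subset of the line described by a formula, even one with arbitrary real constants, is a finite union of points and intervals.

The real field itself is o-minimal and gives the semialgebraic functions. It remains o-minimal after adding exp and the restriction of sine to a bounded interval [10]. One may also add any countable set of constants, such as all computable reals.

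A *tame family* is a family $(f_\theta)_{\theta\in\Theta}$ of Hölder continuous fitnesses such that the set $\Theta$ of real parameter vectors and the map $(\theta,x)\mapsto f_\theta(x)$ are definable. The Hölder exponent and constant may depend on $\theta$. A *tame fitness* is a member of some tame family. Thus every Hölder fitness described by a formula with arbitrary real coefficients is tame. Examples include all continuous semialgebraic fitnesses and, with exp, logistic models and $c+\lambda\|x-t\|^p$ for real $p>0$.

We use three standard facts [9, Chapters 3 to 7]; for the third, see also [13].

- **(F1)** A definable set is a finite union of definable cells, each mapped bijectively onto an open subset of some $\mathbb R^j$ by a coordinate projection. A definable subset of $\mathbb R^k$ with empty interior is Lebesgue null, and its cells have $j<k$. A map on an open set that is definable, even with real constants, is $C^1$ on a dense open subset.
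- **(F2)** A definable family of nonempty sets has a definable choice function.
- **(F3)** A definable family of sets has finite VC dimension.

A point of $\mathbb R^k$ is *generic* if it lies in no definable set with empty interior. There are only countably many definable sets, so almost every point is generic. At a generic point $v$, two principles hold.

- **(P1)** A definable property that holds at $v$ holds near $v$. A definable map defined at $v$ is $C^1$ near $v$.
- **(P2)** If a definable property $Q(w,s)$ holds at $w=v$ for arbitrarily small $s>0$, then it holds on $U\times(0,s_0)$ for some neighbourhood $U$ of $v$ and some $s_0>0$.

For (P1), note that a definable set minus its interior is definable and has empty interior, and use (F1). For (P2), o-minimality gives a rational $s_0>0$ such that $Q(v,s)$ holds for all $s\in(0,s_0)$. Then apply (P1) to that statement.

### Charts

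A *chart* is a tame family $(g_w)_{w\in B}$, indexed by an open box $B\subset\mathbb R^k$ with rational corners ($k\ge0$), such that:

- all $g_w$ satisfy a common Hölder inequality, and $w\mapsto g_w$ is continuous for the uniform norm;
- there are rational points $q_1,\dots,q_k\in X$ with $g_w(q_i)=w_i$.

By Eq. 1, every chart satisfies
$$\|w-w'\|_\infty\le d(g_w,g_{w'}).\tag{4}$$
It is a chart *at* $f$ if $f=g_v$ with $v$ generic.

**LEMMA 1.** (Finitely many values serve as coordinates) *There is a chart at every tame fitness.*

**Proof of Lemma 1.** Consider all representations $f=g_v$ in which $(g_w)$ is a tame family on an open rational box of some $\mathbb R^k$. They exist by (F1). Take $k$ minimal. Then $v$ is generic, since otherwise a cell of smaller dimension would contain it.

In any minimal representation, the first chart condition holds after shrinking the box. Indeed, an inequality $|g_w(x)-g_w(y)|\le L\|x-y\|^{1/L}$ with $L$ an integer holds at $v$, hence near $v$. For each rational $q$, the map $w\mapsto g_w(q)$ is $C^1$ near $v$. With equicontinuity, this shows that $w\mapsto g_w$ is continuous at $v$. Continuity at a point is a definable property, so it holds near $v$.

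Let $j$ be the dimension of the span of the gradients at $v$ of the maps $w\mapsto g_w(q)$, for rational $q\in X$. Choose $q_1,\dots,q_j$ giving a basis, and complete these $j$ maps by $k-j$ of the old coordinates into a definable local diffeomorphism. In the new coordinates the representation is still minimal, $g_w(q_i)=w_i$ for $i\le j$, and all the gradients lie in the span of the first $j$ basis vectors. It remains to show that $j=k$.

Suppose $j<k$. At $w=v$, the set of $x$ for which $\partial g_w(x)/\partial w_k$ exists and vanishes contains the rational points, so it is dense in $X$. By (P1), this density holds for all $w$ in a smaller rational box $B$. The pairs $(w,x)\in B\times X$ at which the derivative fails to exist or to vanish thus form a definable set with empty interior, hence a null set.

By Fubini's theorem, for almost every $(w_1,\dots,w_{k-1},x)$ the exceptional values of $w_k$ form a null set, which is finite by o-minimality. The continuous function $w_k\mapsto g_w(x)$ is then constant. By continuity, $g_w$ does not depend on $w_k$ anywhere in $B$. Fixing $w_k$ at a rational value contradicts the minimality of $k$. $\square$

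Given a chart at $f$, put $\mathcal B_f(r)=\{g_w:d(g_w,f)\le r\}$.

**LEMMA 2.** (Charts and families) *Let $(g_w)$ be a chart at $f=g_v$, and let $f=f_\theta$ in a tame family indexed by $\Theta$.*

*(i) For small $r$, the set $\mathcal B_f(r)$ is contained in this family.*

*(ii) If $\Theta$ is open and $\theta$ is generic, then $f_{\theta'}=g_{\pi(\theta')}$ for $\theta'$ near $\theta$, where $\pi$ is a $C^1$ submersion.*

**Proof of Lemma 2.** Membership of $g_w$ in the family is a definable property of $w$. So (i) follows from (P1) and Eq. 4.

For (ii), set $\pi(\theta')=(f_{\theta'}(q_i))_{i\le k}$. By (P1), near $\theta$ the stated identity holds and $\pi$ is $C^1$ of constant rank. If this rank were below $k$, the image of a small rational box around $\theta$ would be a definable set with empty interior containing $v$. This is impossible. $\square$

By (i), the small balls $\mathcal B_f(r)$ do not depend on the chart. By (ii), at a generic parameter of a family they are obtained by slightly varying that parameter.

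A statement holds for *almost every tame fitness* if, in every tame family with $\Theta$ open, it holds for Lebesgue-almost every $\theta$. Submersions pull null sets back to null sets, so it suffices to check this on charts. The single point of $\mathbb R^0$ has measure one.

Runtimes will be expressed through
$$\rho_f(\epsilon)=\min\Big(1,\ \inf\{d(g_w,f):\|x^*(g_w)-x^*(f)\|>\epsilon\}\Big).$$
The map $w\mapsto x^*(g_w)$ is definable, hence $C^1$ near $v$. With Eq. 4, this gives the first of the following inequalities, valid for small $\epsilon$ and some $a_f>0$:
$$\rho_f(\epsilon)\ge a_f\,\epsilon,\qquad\rho_f(2\epsilon)\le3\rho_f(\epsilon).\tag{5}$$
If the second failed for arbitrarily small $\epsilon$, it would fail for all small $\epsilon$ by o-minimality. Then $\rho_f(2^{-j})=O(3^{-j})$, contradicting the first.

For regret, or for multiple optima, we need a randomized version. Let $R_f(\epsilon,\delta)$ be the supremum of the $r\le1$ for which some probability measure $\nu$ on $X$ satisfies
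$$\nu(A(g,\epsilon))\ge1-\delta\quad\text{for all }g\in\mathcal B_f(r).$$
The sets $A(g,\epsilon)$ are closed, so each constraint defines a weakly compact set of measures.

Both $\rho_f$ and $R_f$ are nondecreasing in $\epsilon$. Whether they tend to $0$, and their values for small $\epsilon$ if they do, are independent of the chart.

### Races

Our races oppose candidate fitnesses. A set $K$ of fitnesses is *$M$-doubling*, where $M\ge2$, if for every $r>0$ no closed ball of radius $r$ in $(K,d)$ contains more than $M$ elements at pairwise distances greater than $r/8$.

> **Algorithm 1.** $Race(K,g,r,\delta')$, for an $M$-doubling set $K$ and $g\in K$.
>
> 1. In $\{g'\in K:d(g',g)\le r\}$, take a maximal subset $S$ with pairwise distances greater than $r/8$. If $S$ has one element, return it.
> 2. For each pair of elements of $S$, choose a point of $X$ at which their distance $d$ is attained. Let $Y$ be the set of these points.
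> 3. Evaluate each $y\in Y$ exactly $T=\lceil256r^{-2}\log(M^2/\delta')\rceil$ times, obtaining a mean $\hat p(y)$.
> 4. Return an element $g'\in S$ minimizing the score $\max_{y\in Y}h(g'(y),\hat p(y))$.

**LEMMA 3.** (A race halves the radius) *The race uses at most $M^2T$ evaluations. If $f\in K$ and $d(f,g)\le r$, its output $g'$ satisfies $d(f,g')\le r/2$ with probability at least $1-\delta'$.*

**Proof of Lemma 3.** We have $|Y|\le M^2/2$. By Eq. 2, with probability at least $1-\delta'$, all $y\in Y$ satisfy $h(\hat p(y),f(y))\le r/16$. By maximality of $S$, some $g^\circ\in S$ has $d(g^\circ,f)\le r/8$. Its score, and hence that of $g'$, is at most $3r/16$. If $g'\ne g^\circ$, their distance is attained in $Y$, so it is at most $3r/8$. Thus $d(g',f)\le3r/8+r/8$. $\square$

## 3. LOWER BOUND

No lower bound can hold at every fitness, since an algorithm may simply guess the optimum. The next theorem shows that such luck is confined to a null set. The algorithm may know the family, $\epsilon$ and $\delta$.

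**THEOREM 4.** (Lower bound in every tame family) *Fix an algorithm, $\delta\in(0,1/4)$ and a positive sequence $\epsilon_j\to0$. The following hold for almost every tame fitness $f$.*

*(i) For the distance loss, if $f$ has a unique minimizer and $\rho_f(\epsilon)\to0$, then*
$$\limsup_j N(f,\epsilon_j,\delta)\,\rho_f(\epsilon_j)^2\ge\frac1{612}\log\frac1{4\delta}.$$

*(ii) For either loss, if $R_f(\epsilon,3\delta)\to0$, then*
$$\limsup_j N(f,\epsilon_j,\delta)\,R_f(\epsilon_j,3\delta)^2\ge\frac{\delta^2}{16}.$$

The difficulty is that balls for $d$ may be very thin and curved in parameter space. A set of parameters of high Lebesgue density could then conceivably miss all the hard alternatives. We rule this out by showing that the maps sending a parameter to its hard alternatives nearly preserve volume.

**LEMMA 5.** (Small definable functions have small derivatives) *Let $u$ be a definable real function on $B\times(0,1)$. Let $v\in B$ be generic, with $u(v,s)\to0$ as $s\to0$. For every $\eta>0$, there is a cube $U$ centred at $v$ such that, for all small $s$, the function $u(\cdot,s)$ is $C^1$ on $U$ with partial derivatives bounded by $\eta$. Moreover $u(\cdot,s)\to0$ uniformly on $U$.*

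**Proof of Lemma 5.** We may take $\eta$ rational. By (P1), $u(w,s)\to0$ for every $w$ near $v$.

Suppose that, for arbitrarily small $s$, the function $u(\cdot,s)$ is not $C^1$ near $v$. By (P2), for some $s$ it would be $C^1$ near no point of an open set, contradicting (F1). So it is $C^1$ near $v$ for all small $s$, and (P2) makes the neighbourhood independent of $s$.

Suppose next that $|\partial_iu(v,s)|>\eta$ for arbitrarily small $s$. By (P2), this holds on a fixed neighbourhood of $v$ for all small $s$. For a fixed small $b>0$, the mean value theorem gives $|u(v+be_i,s)-u(v,s)|\ge\eta b$. But both terms tend to $0$. Hence $|\partial_iu(v,s)|\le\eta$ for small $s$, and (P2) extends this to a cube. Finally, pointwise convergence with a common Lipschitz constant is uniform on a cube. $\square$

**Proof of Theorem 4.** It suffices to work in one chart $(g_w)_{w\in B}$.

*Step 1: finite obstructions.* We define an *$\epsilon$-obstruction* $(w_1,\dots,w_m)\in B^m$ in each case.

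- In case (i), $m=2$ and the sets $A(g_{w_1},\epsilon)$ and $A(g_{w_2},\epsilon)$ are disjoint.
- In case (ii), every $x\in X$ lies outside at least $\lceil2\delta m\rceil$ of the sets $A(g_{w_i},\epsilon)$.

In case (ii), $m$ is chosen as follows. The sets $\{w:x\notin A(g_w,\epsilon)\}$, indexed by $(x,\epsilon)$, have finite VC dimension. By the Vapnik–Chervonenkis theorem [21], there is an $m$ such that every finitely supported probability on $B$ is approximated within $\delta$, on all these sets, by the empirical measure of some $m$-tuple.

In both cases, being an obstruction is definable. So is the function
$$\sigma(w,\epsilon)=\min\Big(1,\ \inf\big\{\max_i d(g_w,g_{w_i}):(w_i)\text{ is an }\epsilon\text{-obstruction}\big\}\Big).$$
At a generic $v$ we have $\sigma(v,\epsilon)>0$. Indeed, $x^*(g_v)\in A(g_w,\epsilon)$ for all $w$ near $v$, whereas the sets of an obstruction have no common point.

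Let $f=g_v$, with $v$ generic, satisfy the hypothesis of the theorem. We claim that, for small $\epsilon$,
$$\sigma(v,\epsilon)\le3\rho_f(\epsilon)\ \text{ in case (i)},\qquad\sigma(v,\epsilon)\le R_f(\epsilon,3\delta)\ \text{ in case (ii)}.\tag{6}$$
In case (i), the minimizer of $g_w$ is unique for $w$ near $v$, by (P1). For such $w$, the pair $(v,w)$ is an obstruction as soon as the two minimizers are more than $2\epsilon$ apart. So $\sigma(v,\epsilon)\le\rho_f(2\epsilon)$, and Eq. 5 applies.

In case (ii), take $R_f(\epsilon,3\delta)<r<1$. By compactness, there is a finite subset of $\mathcal B_f(r)$ on which no $\nu$ satisfies all the constraints $\nu(A(g,\epsilon))\ge1-3\delta$. The corresponding sets $A(g,\epsilon)$ cut $X$ into finitely many pieces. The minimax theorem for finite games thus gives a probability on this finite subset under which, for every $x$, the event $x\notin A(g,\epsilon)$ has probability greater than $3\delta$. An approximating $m$-tuple is an obstruction, and it can be drawn from the support. Hence $\sigma(v,\epsilon)\le r$, which proves Eq. 6.

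*Step 2: obstructions inside a set of positive measure.* Let $G$ be the set of generic $v$ with $\sigma(v,\epsilon)\to0$. It is empty if $k=0$. Suppose that
$$\limsup_jN(g_v,\epsilon_j,\delta)\,\sigma(v,\epsilon_j)^2<\kappa$$
on a subset of $G$ of positive measure. Then there are an index $j_0$ and a set $E\subset G$ of positive measure on which $N(g_w,\epsilon_j,\delta)\le\kappa/\sigma(w,\epsilon_j)^2$ for all $j\ge j_0$. Let $v\in E$ be a Lebesgue density point of $E$.

Wherever $0<\sigma(w,\epsilon)<1$, use (F2) to choose an obstruction $(T_i(w,\epsilon))_{i\le m}$ with
$$d(g_w,g_{T_i(w,\epsilon)})\le2\sigma(w,\epsilon).$$
Elsewhere set $T_i(w,\epsilon)=w$. By (P2), the first case applies on a fixed neighbourhood of $v$ for all small $\epsilon$. By Eq. 4, $\|T_i(w,\epsilon)-w\|_\infty\le2\sigma(w,\epsilon)$.

Apply Lemma 5 to $\sigma$ and to the coordinates of $T_i(w,\epsilon)-w$. We obtain a cube $U$ centred at $v$ on which $\sigma\to0$ uniformly and, for small $\epsilon$:

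- each $T_i(\cdot,\epsilon)$ is $C^1$ and injective, with Jacobian at least $1/2$;
- the partial derivatives of $\sigma(\cdot,\epsilon)$ are bounded by $1/(4k)$.

Let $U'$ be the concentric cube of half the side. Since $v$ is a density point, we can shrink $U$ so that $2m\,|U\setminus E|<|U'|$. For $\epsilon=\epsilon_j$ with $j$ large, each $T_i$ maps $U'$ into $U$. The points that it sends outside $E$ have measure at most $2|U\setminus E|$. So some $w\in U'$ has all its images $w_i=T_i(w,\epsilon)$ in $E$.

Write $\sigma=\sigma(w,\epsilon)$. The derivative bound gives $\sigma(w_i,\epsilon)\ge\sigma/2$. With the budget $n=\lfloor4\kappa/\sigma^2\rfloor$, the algorithm therefore fails with probability at most $\delta$ on each $g_{w_i}$.

*Step 3: testing.* In case (i), $d(g_{w_1},g_{w_2})\le4\sigma$ and the two success events are disjoint. For small $\sigma$, Eq. 3 gives
$$2\delta\ge\tfrac12(1-8\sigma^2)^{2n}\ge\tfrac12e^{-17n\sigma^2}\ge\tfrac12e^{-68\kappa}.$$
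Thus $\kappa\ge\log(1/(4\delta))/68$.

In case (ii), the events $x_n\notin A(g_{w_i},\epsilon)$ have average probability at least $2\delta$ under $g_w$. By Eq. 3, replacing $g_w$ by $g_{w_i}$ changes each probability by at most $2\sigma\sqrt n\le4\sqrt\kappa$. Thus $\delta\ge2\delta-4\sqrt\kappa$, and $\kappa\ge\delta^2/16$.

Consequently $\limsup_jN\sigma^2$ is at least the respective threshold almost everywhere in $G$. Eq. 6 concludes the proof. $\square$

## 4. UPPER BOUNDS

A race is cheap only if its doubling constant is bounded. A polynomial bound on the size of nets would not suffice: different pairs of candidates may have to be tested at different points, so the cost grows with the number of candidates, and not with its logarithm. The next lemma turns a polynomial bound into a constant one.

**LEMMA 6.** (Charts are doubling near generic points) *Let $(g_w)_{w\in B}$ be a chart and $v\in B$ a generic point. There is a closed rational box $B'\subset B$, containing $v$ in its interior, such that $\{g_w:w\in B'\}$ is compact and $M$-doubling for some $M$.*

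**Proof of Lemma 6.** We first show that, for some $Q$, any subset of the chart with pairwise distances greater than $s$ has $O(s^{-Q})$ elements.

Let all $g_w$ have Hölder exponent $1/L$ and constant $L$. If $d(g,g')>s$, then $|g-g'|>s^2/2$ somewhere, by Eq. 1. Hence $|g-g'|>s^2/4$ at some point of a fixed grid $\Gamma\subset X$ with $O(s^{-2LD})$ points. The subgraphs of $g$ and $g'$ therefore have different traces on the finite set
$$\Gamma\times\big([0,1]\cap(s^2/4)\mathbb Z\big).$$
By (F3), the number of traces is polynomial in the size of this set [21]. This proves the bound.

Now fix an integer $M>40^Q$. Let $H(w,r)$ be the following definable property: the chart contains $M$ elements within distance $r$ of $g_w$, at pairwise distances greater than $r/8$.

Suppose $H(v,r)$ holds for arbitrarily small $r$. By (P2), it holds on some $U\times(0,r_0)$. Choose $r_1<r_0$ such that $\|w-v\|_\infty\le2r_1$ implies $w\in U$, and put $r_j=40^{1-j}r_1$. Build a tree with root $v$ by giving each node $w$ of depth $j-1$ the $M$ children provided by $H(w,r_j)$. Since $\sum_jr_j<2r_1$, Eq. 4 keeps all nodes in $U$, so the construction never stops.

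The descendants of a node of depth $j$ lie within $d$-distance $r_j/39$ of it. Two nodes of depth $J$ whose branches first differ at depth $j$ are therefore at distance greater than
$$r_j/8-2r_j/39>r_J/16.$$
The polynomial bound gives $M^J=O(40^{QJ})$ as $J\to\infty$, which contradicts the choice of $M$.

So $H(v,r)$ fails for all small $r$. By (P2), it fails on some $U\times(0,r_0)$. Take $B'\subset U$. Its image is compact by continuity, and satisfies the doubling condition for $r<r_0$. By compactness, increasing $M$ takes care of $r\ge r_0$. $\square$

A *model* is a doubling set of the form $\{g_w:w\in B'\}$, where $B'$ is a closed rational box inside a chart. Models are compact, and there are countably many pairs of a chart and a box. Enumerate the models as $K_1,K_2,\dots$, each with its box and a doubling constant. By Lemmas 1 and 6, every tame fitness lies in a model. Also enumerate the rational points of $X$ as $z_1,z_2,\dots$.

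Finally, choose a positive sequence $s_I$ decreasing to $0$ such that, for all $i,j\le I$, the parameters $w$ of $K_j$ with $0<d(g_w,K_i)\le s_I$ have measure at most $2^{-I}$. This is possible because these sets decrease to the empty set with $s_I$. Since $\sum_II2^{-I}<\infty$, the Borel–Cantelli lemma and Lemma 6 show that almost every tame fitness $f$ satisfies:
$$\text{for all large }I\text{ and all }i\le I,\qquad f\in K_i\quad\text{or}\quad d(f,K_i)>s_I.\tag{7}$$
None of these choices depends on the fitness being optimized.

> **Algorithm 2.** RS (racing surrogates), with budget $n$ and confidence parameter $\delta\le1/2$.
>
> 1. *Identification.* For each $i$ with $n_i=\lfloor n2^{-i-1}\rfloor\ge1$, evaluate $z_i$ exactly $n_i$ times, obtaining a mean $\hat p_i$. Call $g$ compatible if, for all these $i$,
> $$h(g(z_i),\hat p_i)\le\tau_i:=\sqrt{\log(2^{i+2}/\delta)/n_i}.$$
> Let $K$ be the first model with a compatible element, or $K_1$ if there is none.
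> 2. *Races.* Put $r_j=2^{1-j}$ and pick $g^0\in K$. For $j=0,\dots,J-1$, set
> $$g^{j+1}=Race(K,g^j,r_j,\delta2^{j-J-1}).$$
> Here $J\ge0$ is the largest integer for which the cost bounds of Lemma 3 sum to at most $n/2$.
> 3. *Refinement.* Set $\mathcal C=\{g\in K:d(g,g^J)\le r_J\}$. Let $I$ be the number of indices $i$ with $s_i\ge2r_J$. For $i=1,\dots,I$ in this order, replace $\mathcal C$ by $\mathcal C\cap K_i$ whenever this intersection is nonempty. Pick $\hat f\in\mathcal C$.
> 4. *Output.* The *plain rule* outputs $x^*(\hat f)$. The *minimax rule* finds the least $\hat\epsilon$ for which some $\nu$ satisfies $\nu(A(g,\hat\epsilon))\ge1-\delta$ for all $g\in\mathcal C$, and outputs a point drawn from such a $\nu$.

The least $\hat\epsilon$ exists by weak compactness.

**Sketch of RS.** The first step finds a model containing $f$, and the second locates $f$ inside it. This model may be too large. For instance, it may ignore a symmetry of $f$ that makes the optimum easier to find. The third step therefore imposes further constraints, in a fixed order of priority, as long as the data allow them. A false constraint of low priority cannot undo a true one imposed earlier.

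**THEOREM 7.** (Learning the whole fitness) *For every tame fitness $f$, there is a constant $C$ with the following property. For all $\delta\le1/2$ and $n\ge C\log(1/\delta)$, with probability at least $1-\delta$,*
$$\emptyset\ne\mathcal C\subset\mathcal B_f\left(\sqrt{\frac{C\log(1/\delta)}{n}}\right).\tag{8}$$
*For almost every tame fitness, $C$ can be chosen so that also $f\in\mathcal C$ on the same event.*

**Proof of Theorem 7.** Below, "eventually" means "whenever $n/\log(1/\delta)$ exceeds a constant depending only on $f$ and its chart".

*Identification.* By Eq. 2, $f$ is compatible with probability at least $1-\sum_{i\ge1}\delta2^{-i-1}=1-\delta/2$. Assume this event, and let $K_{j_0}$ be the first model containing $f$.

Let $j<j_0$. Every element of $K_j$ differs from $f$ at a rational point. By compactness, there are $\gamma>0$ and finitely many indices $i$ such that every $g\in K_j$ has $h(g(z_i),f(z_i))>\gamma$ for one of them. Eventually $2\tau_i<\gamma$ for these indices, so $K_j$ has no compatible element. Hence eventually $K=K_{j_0}$, whose doubling constant $M$ depends only on $f$.

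*Races.* We have $d(g^0,f)\le r_0=2$. By Lemma 3 and a union bound, $d(g^J,f)\le r_J$ except with probability at most $\delta/2$. Assume this event too. The cost bound for $J$ races is
$$\sum_{j<J}M^2\left\lceil64\cdot4^j\log\big(M^22^{J-j+1}/\delta\big)\right\rceil\le C_M\,4^J\log(1/\delta),$$
because $\sum_{l\ge1}l\,4^{-l}$ converges. Since $J$ is maximal, $C_M4^{J+1}\log(1/\delta)>n/2$. Thus
$$r_J^2\le32\,C_M\log(1/\delta)/n.$$

*Refinement.* Initially $f\in\mathcal C$, and all elements of $\mathcal C$ are within $2r_J$ of $f$. By Lemma 6, some model $K_{i_0}$ contains $f$ and is contained in the chart at $f$. Eventually $I\ge i_0$, and each $K_i$ with $i\le i_0$ either contains $f$ or is at distance greater than $2r_J$ from $f$.

By induction, for $i\le i_0$ the intersection with $K_i$ is performed exactly when $f\in K_i$. After step $i_0$ we therefore have $f\in\mathcal C\subset K_{i_0}$. Later steps shrink $\mathcal C$ but keep it nonempty. So $\emptyset\ne\mathcal C\subset\mathcal B_f(2r_J)$, which gives Eq. 8.

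If $f$ satisfies Eq. 7, the same induction eventually applies to all $i\le I$, since $2r_J\le s_I$. Then $f$ is never removed from $\mathcal C$. $\square$

**THEOREM 8.** (Upper bounds for all tame fitnesses)

*(i) For every tame $f$, there is a constant $C_f$ such that RS with the plain rule satisfies, for the distance loss, all $\epsilon>0$ and all $\delta\le1/2$,*
$$N(f,\epsilon,\delta)\le C_f\,\frac{\log(1/\delta)}{\rho_f(\epsilon)^2}.$$

*(ii) For either loss and almost every tame $f$, there is a constant $C_f$ such that RS with parameter $\delta$ and the minimax rule satisfies, for all $\epsilon>0$ and all $\delta\le1/2$,*
$$N(f,\epsilon,2\delta)\le C_f\,\frac{\log(1/\delta)}{R_f(\epsilon,\delta)^2}.$$

**Proof of Theorem 8.** Let $r$ be the radius in Eq. 8. If $r<\rho_f(\epsilon)$, then $\hat f\in\mathcal B_f(r)$ implies $\|x^*(\hat f)-x^*(f)\|\le\epsilon$. This proves (i).

If $r<R_f(\epsilon,\delta)$, then $\mathcal C\subset\mathcal B_f(r)$ implies $\hat\epsilon\le\epsilon$. When also $f\in\mathcal C$, the final draw lies in $A(f,\epsilon)$ with probability at least $1-\delta$. This proves (ii). $\square$

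Part (i) matches Theorem 4(i) in both $\epsilon$ and $\delta$. Part (ii) matches Theorem 4(ii) in $\epsilon$, at the price of a factor 6 in the failure probability. In the cases where $\rho_f$ or $R_f$ does not tend to $0$, the corresponding runtime bound stays bounded as $\epsilon\to0$.

**COROLLARY 9.** (Explicit rates) *Let $f$ be any tame fitness and $c=\min f$. With probability at least $1-\delta$, the plain rule satisfies*
$$\|x_n-x^*(f)\|=O\left(\sqrt{\frac{\log(1/\delta)}n}\right),\qquad f(x_n)-c=O\left(\sqrt{\frac{c\log(1/\delta)}n}+\frac{\log(1/\delta)}n\right),$$
*with constants depending only on $f$.*

**Proof of Corollary 9.** The first bound follows from Eqs. 5 and 8. For the second, if $d(\hat f,f)\le r$, then
$$\sqrt{f(x_n)}\le\sqrt{\hat f(x_n)}+r\le\sqrt{\hat f(x^*(f))}+r\le\sqrt c+2r.\qquad\square$$

Theorem 7 also has a consequence that involves no loss function. Take any algorithm with budget $n'$, and run it on simulated evaluations of $\hat f$. By Eq. 3, the law of its entire run is within $\delta+\sqrt{Cn'\log(1/\delta)/n}$, in total variation, of its law on the true fitness. Up to a constant factor in the budget, the surrogate can thus replace the fitness for every optimizer.

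## 5. EXAMPLES

In this section $\delta$ is fixed, $t$ is a free parameter in the interior of $X$, and the other coefficients are either free or fixed at rational values. The upper bounds are attained by RS at every parameter. The lower bounds hold in the sense of Theorem 4. They use the fact that, at a generic parameter, small changes of $t$ stay in the chart (Lemma 2(ii)).

### 5.1 Power laws

Let $f_t(x)=c+\lambda\|x-t\|^p$, with $\lambda,p>0$ and $\max_Xf_t<1$. The norm may be any definable norm, for example an ellipsoidal norm with unknown axes.

If $c>0$, Corollary 9 gives an error that is both $O(n^{-1/2})$ and $O(n^{-1/(2p)})$. The values stay away from $0$ and $1$, so $d(f_t,f_{t'})=O(\|t-t'\|^{\min(p,1)})$ for $t'$ near $t$. Hence $\rho_f(\epsilon)=O(\epsilon^{\min(p,1)})$, and the optimal runtime is
$$\Theta\big(\epsilon^{-2\min(p,1)}\big).$$

If $c=0$, Corollary 9 gives an error that is both $O(n^{-1/2})$ and $O(n^{-1/p})$. Now $d$ is comparable to the uniform distance between square roots, so $d(f_t,f_{t'})=O(\|t-t'\|^{\min(p/2,1)})$. The optimal runtime is
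$$\Theta\big(\epsilon^{-\min(p,2)}\big).$$

### 5.2 Saturated power laws

In [5], fitness values above $1$ are clipped, and this can change the rate. Let $f(x)=\min(1,c+\lambda\|x-t\|^p)$, with the Euclidean norm, $0\le c<1$ and $p\ge1$. Assume that the sphere on which $f$ reaches $1$, of radius $b$, lies in the interior of $X$.

Let $f'$ be a member of the family with nearby parameters, of centre $t'$ and radius $b'$. Put $e=\|t-t'\|>0$, and suppose by symmetry that $b'\le b$. At $x=t'-b'(t'-t)/e$ we have $f'(x)=1$ and $\|x-t\|\le b-e$. So $1-f(x)=\Omega(e)$ and $d(f,f')=\Omega(\sqrt e)$. By Lemma 2(i), $\rho_f(\epsilon)=\Omega(\sqrt\epsilon)$. Conversely, a pure translation has $d(f,f')=O(\sqrt e)$ by Eq. 1.

The optimal runtime is therefore $\Theta(1/\epsilon)$ for every $p\ge1$, even with large noise at the optimum.

### 5.3 General shapes

Let $f(x)=F_a(x-t)$ be a tame family in which each $F_a$ is Lipschitz, takes values in $(0,1)$, and has its unique global minimizer at $0$. Translations give $\rho_f(\epsilon)=O(\epsilon)$. By Eq. 5, the optimal runtime is $\Theta(\epsilon^{-2})$. Kinks, curved valleys, local minima and flat optima affect only the constant.

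If the structure is the real field, then $\rho_f$ is semialgebraic, so it is equivalent at $0$ to a constant times a rational power of $\epsilon$. For unique optima, every optimal runtime exponent is thus a rational number in $[0,2]$.

### 5.4 Hölder continuity cannot be weakened to continuity

For $D=1$, consider
$$f_t(x)=\tfrac12+\tfrac14\big(1+\log(1/|x-t|)\big)^{-1/4},\qquad f_t(t)=\tfrac12.$$
This family is continuous and definable with exp. Evaluating at $t$ shows that $d(f_t,f_{t'})\ge\frac14(1+\log(1/|t-t'|))^{-1/4}$. Theorem 8(i) would thus predict a runtime of $O(\sqrt{\log(1/\epsilon)})$.

But for a fixed random seed, $n$ binary answers allow at most $2^n$ outputs. The success probability, integrated over $t$, is therefore at most $2^{n+1}\epsilon$. So every algorithm misses the predicted bound at almost every $t$.

## 6. CONCLUSION

The rates for $\|x_n-x^*\|$ are summarized below. In the first four rows the fitness stays below $1$, and $c>0$ where it appears.

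| $f$ | R-EDA [5] | Lower bound in [5] | This paper |
|---|---|---|---|
| $\lambda\lVert x-t\rVert$ | $\tilde O(1/n)$ | $\Omega(1/n)$ | $\Theta(1/n)$ |
| $c+\lambda\lVert x-t\rVert$ | $\tilde O(n^{-1/2})$ | $\Omega(1/n)$ | $\Theta(n^{-1/2})$ |
| $\lambda\lVert x-t\rVert^p$, $p\ge2$ | $\tilde O(n^{-1/p})$ | $\Omega(1/n)$ | $\Theta(n^{-1/2})$ |
| $c+\lambda\lVert x-t\rVert^p$, $p\ge2$ | $\tilde O(n^{-1/(2p)})$ | $\Omega(1/n)$ | $\Theta(n^{-1/2})$ |
| saturated, $p\ge1$ (Section 5.2) | – | $\Omega(1/n)$ | $\Theta(1/n)$ |
| Lipschitz shapes (Section 5.3) | – | – | $\Theta(n^{-1/2})$ |
| any tame fitness | – | – | $O(n^{-1/2})$ |

The same algorithm attains the whole last column. In general, the optimal runtime for locating a unique optimum is $\Theta(\log(1/\delta)/\rho_f(\epsilon)^2)$.

The results have three limitations.

- The upper bounds are not uniform in $f$, whereas those of [5] are uniform in $t$. Some dependence on $f$ is unavoidable, since tame fitnesses include arbitrarily narrow wells. If a model is known in advance, the races alone estimate the fitness at a rate that is uniform over that model.
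- The lower bounds hold for almost every parameter, and for infinitely many terms of any given sequence of precisions. They concern families definable in the structure fixed at the outset.
- RS economizes evaluations only. We claim no bound on its computation time, or on how its constants grow with the dimension and the length of the formula.

It remains open to control these constants, and to find the quantity that replaces $\rho_f$ for definable fitnesses that are not Hölder continuous.

## 7. REFERENCES

[1] A. Akhavan, M. Pontil, and A. B. Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. In *NeurIPS*, 2020.

[2] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65:181–237, 1983.

[3] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. In *STOC*, 2021.

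[4] H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 30:755–770, 1959.

[5] R. Coulom, P. Rolet, N. Sokolovska, and O. Teytaud. Handling expensive optimization with large noise. In *Foundations of Genetic Algorithms*, 2011.

[6] T. M. Cover. On determining the irrationality of the mean of a random variable. *Ann. Statist.*, 1:862–871, 1973.

[7] J. Decock and O. Teytaud. Noisy optimization complexity under locality assumption. In *Foundations of Genetic Algorithms*, 2013.

[8] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 19:633–667, 1991.

[9] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[10] L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.*, 85:19–56, 1994.

[11] V. Fabian. Stochastic approximation for smooth functions. *Ann. Math. Statist.*, 40:299–302, 1969.

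[12] M. Hong, J. D. Lee, and Q. Yu. Hessian-dependent sample complexity in zeroth-order stochastic optimization: Suboptimality of convex-support sampling and optimal sample complexity. arXiv:2612.07429, 2026.

[13] M. C. Laskowski. Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.*, 45:377–384, 1992.

[14] L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.*, 1, 1953.

[15] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1:38–53, 1973.

[16] Y. Lin, R. Martin, and M. Yang. On optimal designs for nonregular models. *Ann. Statist.*, 47:3335–3359, 2019.

[17] B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 26(2), 1990.

[18] A. Ramdas and A. Singh. Optimal rates for stochastic convex optimization under Tsybakov noise condition. In *ICML*, 2013.

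[19] P. Rolet and O. Teytaud. Bandit-based estimation of distribution algorithms for noisy optimization: Rigorous runtime analysis. In *LION 4*, 2010.

[20] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In *COLT*, 2013.

[21] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16:264–280, 1971.

[22] E. Walsberg. *Metric Geometry in a Tame Setting*. PhD thesis, UCLA, 2015.

[23] Q. Wang and C. Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749, 2026.

[24] Y. Wang, S. Balakrishnan, and A. Singh. Optimization of smooth functions with noisy observations: Local minimax rates. In *NeurIPS*, 2018.

[25] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13:768–774, 1985.
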